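# Optimal Forward-Solve Exponents for Exact Posterior Sampling with Surrogates in Analytic Bayesian Inverse Problems with Uniform Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Adie, See, Gualandi and Mengaldo showed that a surrogate of accuracy $O(N^{-1/2})$, corrected by a bounded number of numerical solves, estimates a posterior mean with error $O(N^{-1/2})$. Their method does not produce the corresponding $N$ posterior samples. We determine how much of the saving survives when the samples are required. The prior is uniform on $[-1,1]^n$, the noise is Gaussian, and the forward map is analytic with $\ell^p$-summable coordinate weights, $0<p<1$, as for elliptic equations with affine coefficients. Only the expected number of black-box solves is counted, in the worst case over the class and over $n$. With a surrogate of uniform accuracy $\delta\ge N^{-1/2}$, drawing $N$ exactly independent posterior samples takes
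$$\min\{N^{p/2},\ N^{1/2}\delta^{(2-2p)/(2-p)}\}\,N^{o(1)}$$
solves. The lower bound covers all adaptive randomized algorithms, including those with polynomially small total variation error. At $\delta=N^{-1/2}$ the cost is $N^{p/(4-2p)+o(1)}$, so a bounded correction is impossible. Without a surrogate the exact order is $N^{p/2}$.

**Keywords:** Bayesian inverse problems; surrogate models; exact sampling; lower bounds

## 1. Introduction

In a Bayesian inverse problem, parameters $z$ are inferred from data
$$y=\mathcal G(z)+\eta,$$
where $\eta$ is noise and each evaluation of the forward map $\mathcal G$ typically requires solving a partial differential equation [2]. The parameters are often the coefficients of a Karhunen–Loève expansion. Their number $n$ can then be in the thousands, so cost estimates should not depend on it.

Cheap surrogates of $\mathcal G$, such as neural networks, reduce the cost but bias the posterior. Yang et al. [1] remove this bias with a hybrid two-level Markov chain Monte Carlo estimator. Suppose that the surrogate error is a fixed multiple of $2^{-L}$. Their estimator then reaches error $O(2^{-L})$ in a posterior mean with $O(2^{2L})$ surrogate samples and a number of solves independent of $L$. They point out that it does not deliver a large sample from the numerical posterior. We ask how many solves such a sample requires.

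Earlier work offers two approaches. The first preserves the target distribution. Delayed acceptance [4] screens proposals with the surrogate, but spends a solve on every accepted move. Rejection sampling with a squeeze [5, 6] solves only when the surrogate cannot decide, and needs $O(N\delta)$ solves for $N$ samples at uniform accuracy $\delta$. For analytic maps with $\ell^p$ weights, $m$ solves give a sparse interpolant with uniform error $O(m^{1-1/p})$ [7]. Balancing the two costs gives $O(N^p)$ solves.

The second approach samples from an approximation, for example through a sparse or learned transport map [8, 9]. The best $L^2$ approximation rate for such analytic classes is $m^{1/2-1/p}$ [10]. Reducing this error to $N^{-1/2}$ takes $m=N^{p/(2-p)}$ solves, and the samples are still inexact. Lower bounds for sampling are known for classes of finite smoothness in fixed dimension [11, 12]. They use localized bumps, which analytic classes do not contain.

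We prove that, for uniform priors, $0<p<1$ and $\delta\ge N^{-1/2}$, the optimal worst-case expected number of solves for $N$ exact samples is
$$\Psi(N,\delta)=\min\{N^{p/2},\ N^{1/2}\delta^{(2-2p)/(2-p)}\}\tag{1}$$
up to a factor $N^{o(1)}$. Without a surrogate there is no such factor. Table 1 compares the counts.

| Method | Exact | Solves for $N$ samples | $p=1/2$ |
|---|---|---|---|
| Squeeze, given surrogate with $\delta=N^{-1/2}$ | yes | $O(N^{1/2})$ | $N^{1/2}$ |
| Squeeze, sparse interpolant | yes | $O(N^{p})$ | $N^{1/2}$ |
| Uncorrected approximation at the best $L^2$ rate | no | $N^{p/(2-p)}$ | $N^{1/3}$ |
| This paper, no surrogate | yes | $\Theta(N^{p/2})$ | $N^{1/4}$ |
| This paper, given surrogate with $\delta=N^{-1/2}$ | yes | $N^{p/(4-2p)+o(1)}$ | $N^{1/6+o(1)}$ |

*Table 1. Numbers of forward solves, uniformly in $n$.*

The sampler reduces all accept/reject decisions to the simulation of one Gaussian vector. It builds the mean of this vector one Legendre mode at a time, and most modes are incorporated exactly without any solve. The lower bound with a surrogate hides a random tensor in the forward map. Each solve is a rank-one measurement of it, and too few such measurements cannot reproduce its correlation with a true sample.

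Section 2 states the assumptions and constructs the samplers. Section 3 proves the lower bounds. Section 4 draws the consequences for the hybrid framework and lists the limitations.

## 2. Exact sampling with few forward solves

### 2.1. Bayesian inverse problem setup

Let $\gamma$ be the uniform prior on $U=[-1,1]^n$, let $y\in\mathbb R^k$, and let $\eta\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. The posterior is
$$\frac{d\gamma^y}{d\gamma}\propto e^{-\Phi},\qquad \Phi(z)=\tfrac12|\Sigma^{-1/2}(y-\mathcal G(z))|^2 .$$
Here $\mathcal G$ is the map evaluated by the numerical solver. Fix $0<p<1$ and $B,R>0$.

**Assumption 2.1.** For a known $b\in(0,\infty)^n$ with $\|b\|_p\le B$,
$$|\partial^\nu\mathcal G(z)|\le R\,|\nu|!\,b^\nu\qquad(z\in U,\ \nu\in\mathbb N_0^n).$$

**Remark 2.1.** This is the standard regularity of bounded linear observations of a diffusion equation with coefficient $\bar K+\sum_j z_j\psi_j\ge K_{\min}>0$. One takes $b_j=\|\psi_j\|_\infty/K_{\min}$ [3]. The same bound holds for Galerkin approximations, uniformly in the mesh.

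**Assumption 2.2.** A known surrogate satisfies $\sup_U|\mathcal G-\tilde{\mathcal G}|\le\delta$. The value $\delta=\infty$ means that there is no surrogate.

A map satisfying both assumptions is *admissible*. A *sampler* is a randomized algorithm that evaluates $\mathcal G$ at adaptively chosen points and returns an element of $U^N$. Each evaluation is one *solve*, and all other computation is free. The sampler has *error* $\alpha$ if its output law is within total variation distance $\alpha$ of $(\gamma^y)^{\otimes N}$ for every admissible map. It is *exact* if $\alpha=0$. Its *cost* is the supremum of the expected number of solves over admissible maps.

Let $\mathcal M_\alpha(N,\delta)$ be the supremum, over $n$, $b$ and $\tilde{\mathcal G}$, of the least cost of a sampler with error $\alpha$. Constants $c,C>0$ may depend on $p,B,R,y,\Sigma$ and on parameters fixed within a proof. They never depend on $n$, $N$ or $\delta$.

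For $\beta\in[0,\infty)^n$ write $[\beta]_\nu=\frac{|\nu|!}{\nu!}\beta^\nu$, so that $\sum_{|\nu|=l}[\beta]_\nu=\|\beta\|_1^l$. If $f$ is holomorphic near $\{\zeta\in\mathbb C^n:\sum_j b_j|\zeta_j|\le s\}$ and bounded there by $R'$, then Cauchy's estimate with radii $s\nu_j/(|\nu|b_j)$ gives
$$|\partial^\nu f(0)|\le R'\,|\nu|!\,(eb/s)^\nu.\tag{2}$$

We use the latent Gaussian representation of a binary variable, familiar from probit regression [13]. With $F$ the standard normal distribution function, set
$$g(z)=\sqrt2\,F^{-1}\big(\tfrac12e^{-\Phi(z)}\big).$$
The *regression task* on a box is to draw $x_1,\dots,x_N$ independently and uniformly from it, and then to draw $Y\sim\mathcal N(g(\mathbf x),2I_N)$. Here $g(\mathbf x)=(g(x_i))_{i\le N}$.

**Proposition 2.1.** *There are constants $R',B'$ such that, for every $\beta_0>0$, the cube $U$ splits into at most $C(\beta_0)$ congruent boxes with the following properties.*

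*(a) On each box, rescaled to $U$, we have $|\partial^\nu g|/\nu!\le R'[\beta]_\nu$ for a known $\beta$ with $\|\beta\|_p\le B'$ and $\max_j\beta_j\le\beta_0$.*

*(b) If the regression task has cost at most $M$ on each box, then there is an exact sampler of cost at most $C(\beta_0)M$.*

*Proof.* The Taylor series of $\mathcal G$ at $z\in U$ differs from $\mathcal G(z)$ by at most $Rs/(1-s)$ on $\sum b_j|\zeta_j|\le s<1$. Moreover, $g$ is the composition of $\mathcal G$ with a fixed real-analytic function on $\mathbb R^k$. For a small constant $s$, estimate (2) therefore gives $|\partial^\nu g|\le R'|\nu|!(C_0b)^\nu$.

Split coordinate $j$ into $k_j=\lceil C_0b_j/\beta_0\rceil$ equal intervals, and put $\beta_j=C_0b_j/k_j$ and $B'=C_0B$. At most $(B'/\beta_0)^p$ coordinates are split, each into at most $1+B'/\beta_0$ pieces. This proves (a).

For (b), label $x_i$ as accepted if $Y_i>0$. Given the points, the labels are independent, with acceptance probabilities $\frac12e^{-\Phi(x_i)}\ge c$. Do this independently in every box. Then choose a uniform box $N$ times, each time taking its next unused labelled point. This yields a batch of $N$ independent trials of rejection sampling from the prior.

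Repeat independent batches and return the first $N$ accepted points. Their law is $(\gamma^y)^{\otimes N}$. The expected number of batches is at most $1+1/c$, and Wald's identity bounds the cost. ∎

For the rest of Section 2 we work on one rescaled box, with $\beta_0$ a sufficiently small constant. In particular, $\|\beta\|_1\le\beta_0^{1-p}B'^p$ is as small as needed.

### 2.2. Approximation of the forward problem

Call a real number depending on $\mathcal G$ *$a$-accessible* if we can generate independent unbiased estimates of it in $[-a,a]$, each at an expected cost of at most one solve. We use two rules.

- A number bounded by $u$ and computable with $l\ge1$ solves is $lu$-accessible. Return $l$ times its value with probability $1/l$, and zero otherwise.
- If each $\theta_i$ is $a_i$-accessible and the $w_i$ are known, then $\sum w_i\theta_i$ is $\sum|w_i|a_i$-accessible, provided the latter sum is finite. Choose $i$ with probability proportional to $|w_i|a_i$ and reweight its estimate.

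Let $P_\mu$ be the tensor Legendre polynomials, normalized by $\sup_U|P_\mu|=1$. They are orthogonal in $L^2(\gamma)$. The next proof combines the summability argument of [3] with the observation of [15] that linear terms integrate to zero.

**Proposition 2.2.** *There are constants $A,C_1$ such that $r_\mu=C_1[A\beta]_\mu$ satisfies $\sum_\mu r_\mu^p\le C$, and $g=\sum_\mu\theta_\mu P_\mu$ with the following properties.*

*(a) Each $\theta_\mu$ is $r_\mu$-accessible.*

*(b) If $0<\sigma<r_\mu$, then at most $(r_\mu/\sigma)^p$ solves at fixed points give a number $\theta'_\mu$ such that $\theta_\mu-\theta'_\mu$ is $\sigma$-accessible.*

*Proof.* Set $A=24\cdot64^{1/p}$, $c_j=\beta_j^p/(2B'^p)$ and $d_j=A\beta_j/c_j$. Then $\|c\|_1\le\frac12$ and $\sum_j d_j^{p/(1-p)}\le C$. For small $\beta_0$ we also have $d_j\le\frac12$. Hölder's inequality gives
$$\sum_\nu[A\beta]_\nu^p\le\Big(\sum_\nu[c]_\nu\Big)^p\prod_j\big(1-d_j^{p/(1-p)}\big)^{-(1-p)}\le C.\tag{3}$$

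Fix distinct nodes $t_0=0,t_1,\dots$ in $[-1,1]$, and let $H_l(t)=\prod_{i<l}(t-t_i)$. Let $H_\nu$ be the tensor products, and $\Delta_\nu$ the corresponding divided differences of $g$. Computing $\Delta_\nu$ takes $\prod_j(\nu_j+1)\le2^{|\nu|}$ solves. The Hermite–Genocchi formula gives $|\Delta_\nu|\le R'[\beta]_\nu$.

Apply Newton's remainder formula one coordinate at a time. The error of tensor interpolation of degree $l$ is at most $R'\sum_{|\nu|>l}[2\beta]_\nu$, which tends to zero. Hence $g=\sum_\nu\Delta_\nu H_\nu$.

Write $H_l=\sum_{i\le l}c_{li}P_i$. Then $|c_{li}|\le(2l+1)2^l\le6^l$, and $c_{10}=0$ because $t_0=0$. With $c_{\nu\mu}=\prod_jc_{\nu_j\mu_j}$, the Legendre coefficients of $g$ are
$$\theta_\mu=\sum_{\nu\ge\mu}c_{\nu\mu}\Delta_\nu,\qquad |c_{\nu\mu}\Delta_\nu|\le u_\nu:=R'[6\beta]_\nu .$$

Fix $\mu$ and write $\nu=\mu+2\kappa+\iota$ with $\iota\in\{0,1\}^n$. If $c_{\nu\mu}\ne0$, then the support of $\iota$ lies in that of $\mu+\kappa$. Thus there are at most $2^{|\mu|+|\kappa|}$ choices of $\iota$ for each $\kappa$, and $|\nu|\le2|\mu|+3|\kappa|$. Bounding a four-part multinomial coefficient by $4^{|\nu|}$ gives
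$$[6\beta]_\nu\le[24\beta]_\mu[24\beta]_\kappa^2[24\beta]_\iota\le[24\beta]_\mu[24\beta]_\kappa^2,$$
where we used $24\|\beta\|_1\le1$. By (3), for a suitable $C_1$,
$$\sum_{\nu:\,c_{\nu\mu}\ne0}2^{|\nu|}u_\nu^{p/2}\le8^{|\mu|}\big(R'[24\beta]_\mu\big)^{p/2}\sum_\kappa16^{|\kappa|}[24\beta]_\kappa^p\le r_\mu^{p/2}.\tag{4}$$
Every $u_\nu$ in this sum is at most $r_\mu$, so $\sum2^{|\nu|}u_\nu\le r_\mu$. The two rules give (a). Since $\sum r_\mu<\infty$, the Legendre series converges uniformly to $g$.

For (b), compute the terms with $u_\nu>\tau:=r_\mu(\sigma/r_\mu)^{2/(2-p)}$. By (4), this takes at most
$$(r_\mu/\tau)^{p/2}=(r_\mu/\sigma)^{p/(2-p)}\le(r_\mu/\sigma)^p$$
solves. The remaining terms satisfy $\sum2^{|\nu|}u_\nu\le\tau^{1-p/2}r_\mu^{p/2}=\sigma$. ∎

### 2.3. Exact sampling without a surrogate

The basic step shifts a Gaussian variable when neither its mean nor the shift is known. The Poisson coins in the proof are a standard device of exact simulation [14].

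**Proposition 2.3.** *Let $u$ be $\rho$-accessible and let $v$ be $a$-accessible, with $0<a\le1$. A variable $X\sim\mathcal N(u,1)$ can be transformed into $X'\sim\mathcal N(u+v,1)$ at expected cost at most $Cae^{9\rho^2}$. Except with probability at most $Cae^{9\rho^2}$, the procedure keeps $X$ and makes no solve.*

*Proof.* Let $\varphi$ be the standard normal density, and put
$$\ell_1(x)=u(x-u/2),\qquad \ell_2(x)=v(x-u-v/2).$$
The initial and target densities are $\varphi e^{\ell_1}$ and $\varphi e^{\ell_1+\ell_2}$. Replace each occurrence of $u$ and $v$ by an independent estimate. This gives unbiased estimates of $\ell_1$ and $\ell_2$, bounded respectively by
$$S(x)=\rho(|x|+\rho),\qquad T(x)=a(|x|+\rho+1).$$
We can therefore flip coins with success probabilities $q_1=\frac12(1+\ell_1/S)$ and $q_2=\frac12(1+\ell_2/T)$, at expected cost at most 3 per flip. The first coin is not used when $\rho=0$.

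Keep $X$ with probability $e^{-T(X)}$. Otherwise replace it by a draw from the density proportional to
$$f=\varphi e^{\ell_1}\big(e^{\ell_2}-e^{-T}\big)\ge0.$$
The replacement probability equals $\int f$. The output density is thus $\varphi e^{\ell_1-T}+f=\varphi e^{\ell_1+\ell_2}$, as required.

To draw from $f$, use rejection with the known envelope $E=2\varphi e^S\sinh T$. At a proposal $x$, draw $K_1\sim\mathrm{Poisson}(2S)$. Independently draw $K_2\sim\mathrm{Poisson}(2T)$ conditioned to be positive. Accept if $K_1$ flips of the first coin and $K_2$ flips of the second all succeed. This has probability
$$\mathbb Eq_1^{K_1}\,\mathbb Eq_2^{K_2}=e^{\ell_1-S}\,\frac{e^{\ell_2+T}-1}{e^{2T}-1}=\frac fE .$$

A replacement takes $\int E/\int f$ trials on average, and $\mathbb EK_2\le1+2T$. By Wald's identity, the unconditional expected cost is at most
$$3\int E\,(1+2S+2T)\le6a\int\varphi(x)\,e^{3S(x)+4(|x|+\rho+1)}\,dx\le Cae^{9\rho^2}.$$
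The replacement probability is at most $\int E$ and obeys the same bound. ∎

**Remark 2.2.** If $v$ is $a$-accessible for any $a>0$, we can draw from $\mathcal N(v,1)$ at cost $C(a+a^2)$. Let $l=\lceil a^2\rceil$, and apply Proposition 2.3 with $u=\rho=0$ to obtain $l$ independent $\mathcal N(v/\sqrt l,1)$ variables. Divide their sum by $\sqrt l$.

We now apply this step along every Legendre mode. There are more than $N$ modes, so their directions in $\mathbb R^N$ cannot all be orthogonal. Orthogonality in $L^2(\gamma)$ nevertheless keeps $\rho$ small.

**Proposition 2.4.** *Let $N$ exceed a suitable constant, let $J$ be a set of multi-indices, and put $g_J=\sum_{\mu\in J}\theta_\mu P_\mu$. Given independent uniform points $\mathbf x$, we can draw exactly from $\mathcal N(g_J(\mathbf x),I_N)$. The expected cost, averaged over $\mathbf x$, is at most*
$$C\sum_{\mu\in J}\min\big\{\sqrt N r_\mu,\ (\sqrt N r_\mu)^p\big\}.\tag{5}$$

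*Proof.* Let $\sigma=N^{-1/2}$. Apply Proposition 2.2(b) to the finitely many $\mu\in J$ with $r_\mu>\sigma$, and set $\theta'_\mu=0$ for the others. The cost is within (5), and the known polynomial $\sum\theta'_\mu P_\mu$ can be added at the end.

Enumerate $J$ as $\mu_1,\mu_2,\dots$. The number $v_l=\theta_{\mu_l}-\theta'_{\mu_l}$ is $a_l$-accessible with $a_l=\min\{\sigma,r_{\mu_l}\}$. For large $N$,
$$\sum_la_l\le\sigma^{1-p}\sum_\mu r_\mu^p\le\tfrac16.\tag{6}$$

Put $\mathbf p_l=P_{\mu_l}(\mathbf x)$, so that $|\mathbf p_l|^2\le N$. Starting from $Y_0\sim\mathcal N(0,I_N)$, we construct $Y_l\sim\mathcal N(\sum_{j\le l}v_j\mathbf p_j,I_N)$, conditionally on $\mathbf x$.

At step $l$, append an independent standard normal coordinate to $Y_{l-1}$. Let $X$ be the component of the extended vector along the unit vector
$$N^{-1/2}\big(\mathbf p_l,\ (N-|\mathbf p_l|^2)^{1/2}\big).$$
Then $X$ is independent of the orthogonal component. It has variance one and mean
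$$u=\sum_{j<l}v_j\chi_{jl},\qquad \chi_{jl}=N^{-1/2}\langle\mathbf p_j,\mathbf p_l\rangle .$$
This mean is $\rho_l$-accessible, where $\rho_l=\sum_{j<l}a_j|\chi_{jl}|$. Apply Proposition 2.3 to $X$ with shift $\sqrt Nv_l$ and fresh randomness. Keep the orthogonal component and discard the appended coordinate. The result $Y_l$ has the required law, and the step costs at most $C\sqrt Na_le^{9\rho_l^2}$.

For $j\ne l$, the variables $P_{\mu_j}(x_i)P_{\mu_l}(x_i)$ are independent, centred and bounded by one. Hoeffding's lemma gives $\mathbb Ee^{t\chi_{jl}}\le e^{t^2/2}$. Averaging over $t\sim\mathcal N(0,\frac12)$ yields $\mathbb Ee^{\chi_{jl}^2/4}\le\sqrt2$. By (6) and the convexity of $t\mapsto e^{t^2}$, we get $\mathbb Ee^{9\rho_l^2}\le\sqrt2$.

The total expected cost of the steps is therefore at most $C\sqrt N\sum_la_l$, which is within (5). The expected number of replacements obeys the same bound. Hence $Y_l$ is almost surely eventually constant, and its final value has law $\mathcal N(\sum_lv_l\mathbf p_l,I_N)$. Locating the next replacement, or finding that there is none, involves only the current vector and the sampler's own randomness. ∎

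**Theorem 2.1.** *Under Assumption 2.1, $\mathcal M_0(N,\infty)\le CN^{p/2}$ for all $N\ge1$.*

*Proof.* Apply Proposition 2.4 to all indices and add an independent $\mathcal N(0,I_N)$ vector. This solves the regression task at cost $CN^{p/2}\sum r_\mu^p$. Now use Proposition 2.1(b). For bounded $N$, use ordinary rejection sampling. ∎

### 2.4. Hybrid two-level exact sampling

With a surrogate, we split $g$ into low and high modes. Proposition 2.4 handles the high modes. For the low modes we start from the surrogate and simulate only the correction, as in the telescoping sum of [1].

We use the theorem of Batson, Spielman and Srivastava [16] in the following form. For every subspace $V\subset\mathbb R^N$, there are weights $\lambda_i\ge0$, at most $4\dim V$ of them nonzero, such that
$$|v|^2\le\sum_i\lambda_iv_i^2\le9|v|^2\qquad(v\in V).\tag{7}$$

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, for every $\varepsilon>0$,*
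$$\mathcal M_0(N,\delta)\le C_\varepsilon N^\varepsilon\,\Psi(N,\delta)\qquad(N\ge1,\ \delta\ge N^{-1/2}).$$

*Proof.* By Theorem 2.1 we may assume that $N$ is large and $\delta\le N^{-(2-p)/4}$. In this range,
$$N\delta^2\le\Psi=\sqrt N\delta^{(2-2p)/(2-p)}.$$
Replace the surrogate by one fixed admissible map, which at most doubles its error. Its transform $\tilde g=\sum\tilde\theta_\mu P_\mu$ is known, and $|\tilde\theta_\mu|\le r_\mu$. Put $f=g-\tilde g$. Then $|f|\le C\delta$, and the Legendre coefficients of $f$ are $2r_\mu$-accessible.

*Step 1: the splitting.* Fix $0<s<1/p-1$ and an integer $\varrho\ge2$. Order the coordinates so that $\beta_j\le\min\{\beta_0,B'j^{-1/p}\}$. Define integers $w_j\ge1$ by $\varrho^{w_j-1}\le j<\varrho^{w_j}$, and set $\deg\mu=\sum_jw_j\mu_j$. Since $s-1/p<-1$, a small $\beta_0$ ensures
$$\sum_jA\beta_j\varrho^{sw_j}\le A\varrho^s\sum_jj^s\min\{\beta_0,B'j^{-1/p}\}\le\tfrac12 .$$
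Consequently $\sum_\mu r_\mu\varrho^{s\deg\mu}\le2C_1$. Likewise $\sum_j(3\varrho)^{-w_j}\le\frac12$, so $\sum_\mu(3\varrho)^{-\deg\mu}\le2$. For every $d$ it follows that
$$\sum_{\deg\mu>d}r_\mu\le C\varrho^{-sd},\qquad\#\{\mu:\deg\mu\le d\}\le2(3\varrho)^d.\tag{8}$$

Let $d_0\le d_1$ be the least integers with $\varrho^{-(s+1/2)d_0}\le\delta$ and $\varrho^{-sd_1}\le\delta$. Let $\Pi$ be the Legendre projection onto $\deg\mu\le d_0$. We use the decomposition
$$g=\Pi\tilde g+\Pi f+(g-\Pi g).\tag{9}$$

*Step 2: access to $\Pi f$.* For $0\le t<1$, the kernel $\sum_l(2l+1)t^lP_l(x)P_l(x')$ is a probability density with respect to $dx'/2$. Indeed, it is the longitudinal average of the Poisson kernel of the ball in $\mathbb R^3$. Using parameter $t^{w_j}$ in coordinate $j$ defines a Markov operator $\mathcal T_t$ with $\mathcal T_tP_\mu=t^{\deg\mu}P_\mu$. One evaluation of $f$ at a random point shows that $\mathcal T_tf(z)$ is $C\delta$-accessible.

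Take the nodes $t_i=i/(d_1+1)$, $0\le i\le d_1$. Let $\omega_i$ be the sum of the coefficients of degree at most $d_0$ of the $i$th Lagrange polynomial for these nodes. Then $\Omega(d):=\sum_i\omega_it_i^d$ equals one for $d\le d_0$ and zero for $d_0<d\le d_1$. Moreover,
$$\sum_i|\omega_i|\le\sum_i\frac{2^{d_1}(d_1+1)^{d_1}}{i!\,(d_1-i)!}\le3\cdot11^{d_1},$$
and this also bounds $|\Omega(d)|$ for all $d$. Comparing Legendre coefficients gives
$$\Pi f=\sum_i\omega_i\mathcal T_{t_i}f-\sum_{\deg\mu>d_1}\Omega(\deg\mu)(\theta_\mu-\tilde\theta_\mu)P_\mu .$$
By (8) and the choice of $d_1$, every value $\Pi f(z)$ is $\delta'$-accessible with $\delta'=C11^{d_1}\delta$.

*Step 3: simulation of the correction.* Let $V\subset\mathbb R^N$ be the span of the vectors $P_\mu(\mathbf x)$ with $\deg\mu\le d_0$. Its dimension is at most $m=2(3\varrho)^{d_0}$. Choose weights as in (7). Since $V$ contains the constant vector, $\sum\lambda_i\le9N$.

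By Remark 2.2, we can draw independent $Z_i\sim\mathcal N(\sqrt{\lambda_i}\,\Pi f(x_i),1)$ at total cost
$$C\sum_i\big(\sqrt{\lambda_i}\,\delta'+\lambda_i\delta'^2\big)\le C\big(\delta'\sqrt{Nm}+N\delta'^2\big).$$
By (7), the map $v\mapsto(\sqrt{\lambda_i}v_i)_i$ on $V$ has a linear left inverse $\mathcal L:\mathbb R^N\to V$ of norm at most one. Adding an independent $\mathcal N(0,I_N-\mathcal L\mathcal L^{\top})$ vector to $\mathcal LZ$ gives a draw from $\mathcal N(\Pi f(\mathbf x),I_N)$.

*Step 4: total cost.* Independently draw from $\mathcal N((g-\Pi g)(\mathbf x),I_N)$. By Proposition 2.4 and (8), this costs at most $C\sqrt N\varrho^{-sd_0}$. By (9), the sum of the two draws and $\Pi\tilde g(\mathbf x)$ solves the regression task.

Both $\delta\varrho^{d_0/2}$ and $\varrho^{-sd_0}$ are at most $C\delta^{2s/(2s+1)}$. The total cost is therefore at most
$$C\,121^{d_1}\big(\sqrt N\delta^{2s/(2s+1)}+N\delta^2\big),\qquad d_1\le1+\frac{\log N}{2s\log\varrho}.$$
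As $s\uparrow1/p-1$, the exponent $2s/(2s+1)$ tends to $(2-2p)/(2-p)$. Choose $s$ so that the bracket is at most $2N^{\varepsilon/2}\Psi$. Then choose $\varrho$ so that $121^{d_1}\le CN^{\varepsilon/2}$. Proposition 2.1(b) completes the proof. ∎

## 3. Lower bounds

### 3.1. Test problems

Take $b_j=Bn^{-1/p}$ for all $j$. Fix $y_0\ne y$ with $|y_0|\le R/2$, and let $\Phi_0=\frac12|\Sigma^{-1/2}(y-y_0)|^2$. For a small real polynomial $h$, define
$$\mathcal G_h=y+(y_0-y)\sqrt{1-h/\Phi_0},\qquad\tilde{\mathcal G}\equiv y_0 .$$
The posterior density is proportional to $e^h$, and a solve at $z$ reveals only $h(z)$.

**Proposition 3.1.** *For every $D\ge1$ there is $c_D\in(0,1]$ with the following property. If $h$ is homogeneous of degree $D$ with coefficients bounded by $c_Dn^{-D/p}$, then $\mathcal G_h$ satisfies Assumption 2.1, and $|\mathcal G_h-y_0|\le C|h|$ on $U$.*

*Proof.* If $z\in U$ and $\sum b_j|\zeta_j|\le e$, then $\|z+\zeta\|_1\le Cn^{1/p}$. Hence $|h(z+\zeta)|\le c_DC^D$. For small $c_D$, the map $\mathcal G_h-y_0$ is holomorphic near this set and bounded on it by $C|h|\le R/2$. Apply (2) with $s=e$. ∎

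Both lower bounds use Gaussian conditioning, as in [17]. Let $h(z)=\tau\langle\vartheta,\phi(z)\rangle$, where $\phi$ is known and $\vartheta\sim\mathcal N(0,I_m)$. For inadmissible $\vartheta$, assign a fixed output if the sampler receives an impossible answer or never stops. Let $M$ be the number of solves, $V$ the span of the queried vectors $\phi(z)$, and $d=\dim V\le M$. Write $\vartheta_V$ for the orthogonal projection of $\vartheta$ onto $V$.

Fix the sampler's randomness and orthonormalize the queried vectors in order. Each new direction, and whether there is one, is determined by the coordinates of $\vartheta$ already revealed. Rotation invariance and induction give two facts.

- **(G1)** The coordinates of $\vartheta_V$ are the first $d$ terms of a sequence $\xi_1,\dots,\xi_m$ of independent standard normal variables.
- **(G2)** Given the run, including its output, $\vartheta-\vartheta_V$ is standard Gaussian on $V^\perp$.

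### 3.2. Without a surrogate

**Theorem 3.1.** *For every $\alpha\in[0,1)$ there is $c_\alpha>0$ such that $\mathcal M_\alpha(N,\infty)\ge c_\alpha N^{p/2}$ for all large $N$.*

*Proof.* Take $n=m$, $\phi(z)=z$ and $\tau=c_1m^{-1/p}$. By Proposition 3.1, every $\vartheta\in[-1,1]^m$ is admissible.

The posterior is a product measure. The mean of coordinate $j$ is a function of $\tau\vartheta_j\in[-1,1]$ whose derivative is a variance bounded below. Clip the sample means to the range of this function and invert it. For a true sample, the resulting estimate satisfies
$$\mathbb E|\hat\vartheta-\vartheta|^2\le Cm/(N\tau^2).$$
Let $\mathcal S$ be the event $|\hat\vartheta-\vartheta|\le\sqrt m/50$. Take $m=\lfloor c'N^{p/2}\rfloor$ with $c'$ small in terms of $\alpha$. By Markov's inequality, $\mathcal S$ has probability at least $(1+\alpha)/2$ for a true sample. For a sampler with error $\alpha$, it has probability at least $(1-\alpha)/2$.

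For a standard Gaussian vector $\xi$ in dimension $l\ge m/2$ and any fixed $v$,
$$\mathbb P\big(|\xi-v|^2\le m/2500\big)\le e^{m/2}\,\mathbb Ee^{-1250|\xi-v|^2}\le e^{m/2}\,2501^{-l/2}\le(e/50)^{m/2}.$$
By (G2), this bounds $\mathbb P(\mathcal S,\ M\le m/2)$ when $\vartheta$ is Gaussian.

The uniform density on $[-1,1]^m$ is at most $(\pi e/2)^{m/2}$ times the Gaussian density. For uniform $\vartheta$ we thus have $\mathbb P(\mathcal S,\ M\le m/2)\le(\pi e^2/100)^{m/2}\le2^{-m}$. It follows that $\mathbb EM\ge\frac m2\big(\frac{1-\alpha}2-2^{-m}\big)$. ∎

### 3.3. With a surrogate

A linear polynomial with $m$ coefficients of size $\tau$ has supremum $m\tau$, so an accurate surrogate excludes it. A random multilinear form of high degree has supremum close to $\sqrt m\,\tau$. This is the Kahane–Salem–Zygmund phenomenon [18], and it lets many more coefficients hide below the surrogate error.

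We use two further published results.

- **Matrix Chernoff bound [19].** Consider independent positive semidefinite $m\times m$ matrices of norm at most $L_0$, whose expected sum has norm at most $\mu_0$. Their sum has norm greater than $3\mu_0$ with probability at most $m(e/3)^{3\mu_0/L_0}$.
- **Warren's bound [20, 21].** Any $s\ge l$ real polynomials of degree at most $D$ in $l$ variables take at most $(8eDs/l)^l$ sign patterns in $\{-,0,+\}^s$.

**Theorem 3.2.** *Fix $\varepsilon>0$. For all sufficiently large $N$,*
$$\mathcal M_\alpha(N,\delta)\ge N^{-\varepsilon}\,\Psi(N,\delta)$$
*in each of the following cases:*

*(i) $\delta\ge N^{-1/2}$ and $\alpha\le N^{-\varepsilon}$;*

*(ii) $\delta\ge N^{-1/2+\varepsilon}$ and $\alpha<1$ is fixed.*

*Proof. Step 1: the instance.* Fix an integer $D\ge9/\min\{\varepsilon,p/4\}$, and set
$$m_*=\max\{N^{p/2},\delta^{-2p/(2-p)}\},\quad q=\lceil m_*^{1/D}\rceil,\quad m=q^D,\quad\tau=q^{-2}m^{-1/p},\quad\Gamma=\tau\sqrt N\,m.$$
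Then $m\asymp m_*\le N^{p/(2-p)}$ and $\Psi=\sqrt Nm_*^{1-1/p}$. Therefore
$$\Gamma\asymp\frac{\Psi}{q^{2}},\qquad\frac\Gamma m\le q^{-2},\qquad\frac{\Gamma}{\sqrt m}\asymp q^{-2}\min\{N^{p/4},\sqrt N\delta\}.\tag{10}$$
For large $N$ we also have $q^8\le\min\{N^\varepsilon,N^{p/4}\}$. It suffices to show that the cost is at least $c\Gamma/q^3$.

Call a probability *negligible* if it decays faster than every power of $N$. Both $q$ and $N/m$ are at least a constant times a positive power of $N$.

Take $n=Dq$, and split $z$ into $D$ blocks of length $q$. Put
$$\phi(z)=z^{(1)}\otimes\cdots\otimes z^{(D)}\in\mathbb R^m,\qquad h=\tau\langle\vartheta,\phi\rangle,\qquad\vartheta\sim\mathcal N(0,I_m).$$
Let $\mathcal E$ be the event
$$\|\vartheta\|_\infty\le q,\qquad m/2\le|\vartheta|^2\le2m,\qquad\sup_U|\langle\vartheta,\phi\rangle|\le q\sqrt m .$$
The supremum is attained at one of the $2^{Dq}$ vertices of $U$, where $|\phi|=\sqrt m$. Gaussian tail bounds show that $\mathcal E$ fails with negligible probability.

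On $\mathcal E$, the coefficients of $h$ are at most $q^{-1}m^{-1/p}$, and
$$\|h\|_\infty\le q^{-1}m^{1/2-1/p}\le\min\{1,\delta\}/q.$$
By Proposition 3.1, $\mathcal G_h$ is then admissible for large $N$.

*Step 2: a true sample correlates with $\vartheta$.* For $X\in U^N$, define
$$T=N^{-1/2}\sum_i\phi(X_i),\qquad W=\langle\vartheta,T\rangle .$$
Reversing the sign of $z^{(1)}$ preserves $\gamma$ and reverses $\phi$. Also $\int\phi\phi^\top d\gamma=3^{-D}I_m$. For $\vartheta\in\mathcal E$ and a true posterior sample, it follows that
$$\mathbb EW=\frac{\sqrt N}\tau\,\frac{\int h\sinh h\,d\gamma}{\int\cosh h\,d\gamma}\asymp\Gamma,\qquad\operatorname{Var}W\le q^2m.\tag{11}$$

*Step 3: a true sample correlates little with tensors of low rank.* Let $\mathcal R_d$ be the set of unit tensors that are sums of $d$ rank-one tensors. We claim that, for $\vartheta\in\mathcal E$, a true sample satisfies
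$$\langle w,T\rangle\le8q\big(\sqrt d+\Gamma/\sqrt m\big)\qquad\text{for all }1\le d\le m,\ w\in\mathcal R_d,\tag{12}$$
except with negligible probability.

Round the entries of $w$ down to the grid $(mN)^{-1}\mathbb Z$, obtaining $w'$. Then $|w'|\le2$ and $|\langle w-w',T\rangle|\le1$. The entries of $w$ are polynomials of degree $D$ in $dDq$ variables. The rounding is determined by the signs of their differences from the grid points in $[-1,1]$, which are $m(2mN+1)$ polynomials. By Warren's bound, there are at most $e^{Cdq\log N}\le e^{dq^2}$ possible $w'$.

The posterior density with respect to $\gamma$ is at most 3, so $\mathbb E\phi(X_i)\phi(X_i)^\top\preceq I_m$. Also $|\phi|^2\le m$. The matrix Chernoff bound gives
$$\sum_i\phi(X_i)\phi(X_i)^\top\preceq3NI_m\tag{13}$$
except with negligible probability.

Condition on each $X_i$ up to the sign of its first block, and choose representatives $\bar X_i$. This determines whether (13) holds. We have $\phi(X_i)=s_i\phi(\bar X_i)$, where the signs $s_i$ are conditionally independent with means $\tanh h(\bar X_i)$.

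Under (13), $N^{-1}\sum_i\langle w',\phi(\bar X_i)\rangle^2\le12$. The conditional mean of $\langle w',T\rangle$ is therefore at most
$$\sqrt{12N}\,\|h\|_\infty\le4q\Gamma/\sqrt m.$$
By Hoeffding's inequality, $\langle w',T\rangle$ exceeds this mean by $7q\sqrt d$ with probability at most $e^{-2dq^2}$. A union bound over $w'$ and $d$ proves (12).

*Step 4: the sampler's output.* Now let $X$ be the output of the sampler. Decompose
$$W=W_1+W_2,\qquad W_1=\langle\vartheta_V,T\rangle,\qquad W_2=\langle\vartheta-\vartheta_V,T\rangle .$$
By (G2), given the run, $W_2$ is a centred Gaussian variable of variance at most $|T|^2$. By (G1), $|\vartheta_V|\le q\sqrt d$ except with negligible probability.

The space $V$ is spanned by $d$ rank-one tensors, so $\vartheta_V$ is a sum of $d$ such tensors. Whenever (12) holds and $|\vartheta_V|\le q\sqrt d$, we obtain
$$|W_1|\le8q^2\big(d+\Gamma\sqrt{d/m}\big)\le24q^3M+\Gamma/q.\tag{14}$$
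The last step uses the arithmetic–geometric mean inequality and $\Gamma/m\le q^{-2}$.

*Step 5: case (i).* By (10), $\sqrt m\le Cq^2\Gamma$. Hence (11) gives $\mathbb EW^2\le Cq^6\Gamma^2$ for a true sample. Let $\psi$ denote clipping to $[-q^7\Gamma,q^7\Gamma]$. Clipping changes the mean in (11) by at most $C\Gamma/q$.

Since $\alpha\le q^{-8}$, passing from a true sample to the sampler changes the clipped mean by at most $2\Gamma/q$. Averaging over $\vartheta$, we find $\mathbb E\psi(W)\ge c\Gamma$ for the sampler.

On the other hand, $\mathbb E\psi(W_2)=0$ by symmetry, and
$$\psi(W)-\psi(W_2)\le\min\{|W_1|,\,2q^7\Gamma\}.$$
The probability that $\mathcal E$ or (14) fails is at most $\alpha$ plus a negligible term. Consequently
$$c\Gamma\le24q^3\,\mathbb E[M\mathbf 1_{\mathcal E}]+C\Gamma/q .$$
For large $N$, some admissible map therefore has expected cost at least $c'\Gamma/q^3$.

*Step 6: case (ii).* Here (10) gives $\Gamma\ge cq^6\sqrt m$. By (11) and Step 3, a true sample satisfies both $W\ge c\Gamma$ and (12) with probability $1-o(1)$. For the sampler, these two events and $\mathcal E$ hold together with probability at least $1-\alpha-o(1)$.

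Taking $d=m$ in (12) gives $|T|\le16q\sqrt m$. Except with negligible probability, $|W_2|\le q|T|$, which is then $o(\Gamma)$. So (14) forces $M\ge c'\Gamma/q^3$ on a subset of $\mathcal E$ of probability at least $1-\alpha-o(1)$. ∎

## 4. Conclusion

For uniform priors and analytic forward maps with $\ell^p$ weights, $0<p<1$, Theorems 2.2 and 3.2 give
$$\mathcal M_0(N,\delta)=\Psi(N,\delta)\,N^{o(1)}\qquad\text{uniformly in }\delta\ge N^{-1/2}.$$
Theorems 2.1 and 3.1 give $\mathcal M_\alpha(N,\infty)\asymp N^{p/2}$ for every fixed $\alpha<1$ and large $N$. Without a surrogate, exact sampling thus costs only a constant factor more than sampling with error $0.99$. A surrogate lowers the worst-case exponent only when its error is polynomially smaller than $N^{-(2-p)/4}$.

In the regime of [1], $N=2^{2L}$ and $\delta=C2^{-L}$ with a fixed $C\ge1$. A posterior mean then needs a number of solves independent of $L$. An exact posterior sample of size $N$ needs $2^{Lp/(2-p)+o(L)}$ solves in the worst case, and this many suffice.

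The results have several limitations. They count solves in exact arithmetic, and we do not bound the other computation or report numerical experiments. The constants are independent of $n$ but may be large, especially for small noise. The lower bounds concern black-box access to the analytic class, and do not exclude gains from the structure of a particular equation. We have not removed the factor $N^{o(1)}$ in the presence of a surrogate, treated Gaussian priors, or determined the cost at $\delta\asymp N^{-1/2}$ for a fixed positive error $\alpha$.
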